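# Benefits and limits of over-parameterization with EM in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Maximization (EM) can stop at a spurious local maximum of a Gaussian mixture likelihood, even with infinitely many samples. Letting EM estimate the mixing weights is known to remove this obstacle for symmetric two-component mixtures and for univariate mixtures. We prove that it does so in every dimension, for every mixture whose means lie on a line. Population EM then recovers the true mixture from almost every initialization, with no separation assumption, provided it fits at least the true number of components. This includes all mixtures of two Gaussians with a known common covariance. The line cannot be replaced by a plane: we construct a planar mixture on which EM fails from an open set of initializations, however many components are fitted.

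## 1 Introduction

Let $y_1,\dots,y_n\in\mathbb R^d$ be independent draws from the Gaussian mixture
$$p^*=\sum_{j=1}^k w_j^*\,\mathcal N(\theta_j^*,I_d),\tag{1}$$
with positive weights and distinct means. Any known common covariance reduces to $I_d$ by a linear change of variables.

If $k\ge3$ and the weights are held fixed, EM can be trapped by a spurious local maximum even when $n=\infty$ [7]. Xu, Hsu and Maleki [18] proposed letting EM estimate the weights whether or not they are known. They proved global convergence when the true means are $\pm\theta^*$, the fitted means are constrained to be $\pm\theta$, and the initial weights are $(1/2,1/2)$. Balanov and Bendory [3] recently proved global convergence for every $k$ when $d=1$.

We ask what remains true in higher dimensions. We fit $K\ge k$ components, with all weights and means free, and obtain the following results.

1. If the true means are collinear, population EM recovers the true mixture from almost every initialization, for all $d$, $k$ and $K\ge k$. When $K=k$ the convergence is geometric, and we give a finite-sample consequence. When $K=k=2$ we determine exactly which initializations fail.
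2. For the same mixtures, every local maximum of the population log-likelihood is global.
3. Both conclusions fail, for every $K\ge k$, for a mixture of eleven Gaussians in the plane.

In the first result, EM is not told where the line is, and the fitted means range over all of $\mathbb R^d$. Their projections onto the line do not follow the univariate EM iteration.

**Related work.** EM was introduced by Dempster, Laird and Rubin [6], and its local statistical theory is developed in [2]. Global convergence for two equally weighted components is proved in [5, 17], with sharp finite-sample bounds in [16]. Weinberger and Bresler [15] treat the unbalanced symmetric model.

For more components, global guarantees in $\mathbb R^d$ concern gradient variants of EM. They assume either a single true Gaussian [19], or well-separated components and $K=\Omega(k\log k)$ [21]. Zhang et al. [20] show that such a variant can need exponential time when the separation is smaller.

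The closest work is [3]. For $d=1$ it shows that suboptimal stationary points are strict saddles, and that population EM succeeds whenever the initial means are distinct. Our Lemma 1 combines its zero-counting argument with the use of Stein's identity by Chen et al. [4]. We also use the standard Łojasiewicz [1] and stable-manifold [7, 10] arguments. The main new work is to show that an unsuccessful run cannot lose a component through a vanishing weight or a diverging mean (Lemmas 2–5). Our planar example is motivated by the link between likelihood and moment matching at small separation [9].

## 2 Theoretical results

### 2.1 Sample-based EM and Population EM

Let $\Omega$ be the set of parameter vectors $\Theta=(w_i,\theta_i)_{i\le K}$ with positive weights summing to one. Write $G=\sum_iw_i\delta_{\theta_i}$ for the mixing measure and $G^*$ for the true one. Let $\phi$ denote the standard Gaussian density in any dimension, and let $Y\sim p^*$ and $Z\sim\mathcal N(0,I_d)$. Define
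$$p_G=\phi*G,\qquad L(G)=\mathbb E\log p_G(Y),\qquad D_G(\theta)=\mathbb E\,\frac{\phi(Y-\theta)}{p_G(Y)},\qquad r_i(y)=\frac{w_i\phi(y-\theta_i)}{p_G(y)}.$$
We drop the subscript $G$ when it is clear. Note that $\int D_G\,dG=1$. Since $\log t\le t-1$,
$$L(G_2)-L(G_1)\le\int D_{G_1}\,d(G_2-G_1).\tag{2}$$

A prime denotes the value after one iteration. *Population EM* is the map $\Phi:\Theta\mapsto\Theta'$ given by
$$w_i'=\mathbb E\,r_i(Y)=w_iD(\theta_i),\qquad \theta_i'=\frac{\mathbb E[r_i(Y)Y]}{\mathbb E\,r_i(Y)}=\theta_i+\nabla\log D(\theta_i).\tag{3}$$
*Sample-based EM* uses sample averages in place of these expectations.

We write $\Theta^{\langle t\rangle}$ and $G^{\langle t\rangle}$ for the population iterates. A run *succeeds* if $\mathrm{KL}(p^*\|p_{G^{\langle t\rangle}})\to0$, and *stalls* otherwise. Success is equivalent to weak convergence of $G^{\langle t\rangle}$ to $G^*$ (Appendix B.1).

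### 2.2 Main theoretical results

We first show that some assumption on the true means is needed once $d\ge2$.

**Theorem 1.** *There is a mixture (1) with $d=2$ and $k=11$ such that the following holds for every $K\ge k$. The function $L$ has a non-global local maximum in $\Omega$, and Population EM stalls from a nonempty open set of initializations.*

The proof is in Appendix A. Our main theorem shows that this cannot happen for collinear means, whatever the ambient dimension.

**Theorem 2.** *Let $d\ge1$ and $K\ge k$, and suppose that $\theta_1^*,\dots,\theta_k^*$ lie on a line. Then Population EM succeeds from Lebesgue-almost every $\Theta^{\langle0\rangle}\in\Omega$. Moreover:*

*(a) If $K\le d+1$, then for every choice of initial weights it succeeds from almost all initial means.*

*(b) If $K=k=2$, it succeeds if and only if $\langle\theta_1^{\langle0\rangle}-\theta_2^{\langle0\rangle},\theta_1^*-\theta_2^*\rangle\ne0$.*

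*(c) If $K=k$, every successful run satisfies $\|\Theta^{\langle t\rangle}-\Theta^*\|=O(\varrho^t)$ after relabeling, where $\varrho<1$ depends only on $G^*$.*

Parts (b) and (c) give the conclusion of [18, Theorem 2] for the unconstrained iteration. They need neither symmetric means nor equal initial weights. The theorem also covers the collinear three- and four-component mixtures in $\mathbb R^2$ that were studied numerically in [18].

The landscape has the corresponding property, proved in Appendix C.

**Theorem 3.** *Under the assumptions of Theorem 2, every local maximum of $L$ is global, even if zero weights are allowed.*

**Remark 1.** For $K>d+1$, Theorem 2 requires generic initial weights as well as generic means. It gives no bound on the time before geometric convergence sets in. Escape from a saddle can be exponentially slow already for $d=1$ [3].

**Remark 2.** For $k=1$ our proof gives an explicit bound, valid for every $K$ and every initialization:
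$$\mathrm{KL}(p^*\|p_{G^{\langle t\rangle}})\le\frac1{t+1}\min_i\Big(\log\frac1{w_i^{\langle0\rangle}}+\frac12\|\theta_i^{\langle0\rangle}-\theta_1^*\|^2\Big).$$

Finally, the population result transfers to samples (Appendix D).

**Theorem 4.** *Let $K=k$, and fix an initialization from which Population EM succeeds. With probability tending to one as $n\to\infty$, Sample-based EM converges from this initialization to a limit $\hat\Theta_n$. After relabeling, $\|\hat\Theta_n-\Theta^*\|=O_P(n^{-1/2})$.*

### 2.3 Roadmap of the proof for Theorem 2

EM commutes with rigid motions. We may therefore assume that $\theta_j^*=c_je$, where $e$ is the first coordinate vector and $-c=c_1<\dots<c_k=c$. Write $\theta=(x,z)$ and $Y=(U,V)$ in $\mathbb R\times\mathbb R^{d-1}$. Then $V$ is standard Gaussian and independent of $U$.

Call a finitely supported $G$ *stationary* if $D_G=1$ and $\nabla D_G=0$ at each of its atoms.

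**Lemma 1.** *Let $G\ne G^*$ be stationary. Its atoms are $a_1e,\dots,a_me$, with $m<k$ and $-c<a_1<\dots<a_m<c$. The function $D_G(x,z)$ depends only on $x$. It exceeds $1$ for $x\notin\{a_1,\dots,a_m\}$, and $\partial_x^2D_G(a_le)>0$ for each $l$.*

So if a stalled run converges in $\Omega$, two of its components merge, and the limit is an unstable fixed point. The difficulty is that $\Omega$ is not compact. To control this we track
$$N_i=\log(1/w_i)+\tfrac12\|\theta_i\|^2\ge0.$$
Let $N_j^*$ be the same quantity for the true components, and set
$$C_1=\max_jN_j^*,\qquad Q(y)=\frac{p_G(y)}{\phi(y)}=\sum_i\exp(\theta_i\cdot y-N_i),\qquad H(\theta)=-\log\mathbb E\,\frac1{Q(\theta+Z)}.$$
The function $H$ is convex. This gives two inequalities that hold however small a weight is and however distant a mean is.

**Lemma 2.** *For every $\Theta\in\Omega$ and every $i$, the following hold.*

*(a) There is $\bar c_i\in[-c,c]$ such that, for all $s\in\mathbb R$,*
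$$N_i'-sx_i'\le N_i-sx_i-s\bar c_i+C_1+\mathbb E\log Q(se+Z).$$
*For each $\delta>0$ there is $R_0\ge0$, depending only on $\delta$ and $G^*$, such that $\pm x_i'\ge R_0$ implies $\pm\bar c_i\ge c-\delta$.*

*(b) With $A=\exp(2+4c^2)$ and any $\epsilon\ge\max_j\|\nabla_zH((x_i+c_j)e)\|$,*
$$\log\frac{D(x_ie)}{D(\theta_i)}\le A\Big(\frac{\|z_i\|^2-\|z_i'\|^2}2+3\epsilon\|z_i\|+\epsilon^2\Big).$$

When (b) is applied to a component with $|x_i|\le R$, the errors are measured by
$$\epsilon_R(G)=\sup_{|x|\le R+c}\|\nabla_zH(xe)\|+\sup_{|x|\le R}\big(-\log D(xe)\big)_+.$$
We measure the size of an EM step by $g\ge0$, where
$$g^2=\sum_i\Big(\sqrt{w_i'}-\sqrt{w_i}\Big)^2+\frac12\sum_iw_i'\|\theta_i'-\theta_i\|^2.$$

**Lemma 3.** *In a stalled run, $G^{\langle t\rangle}$ converges to a stationary measure $G_\infty\neq G^*$. Moreover, $\sum_tg_t<\infty$, and $\sum_t\epsilon_R(G^{\langle t\rangle})<\infty$ for every $R$.*

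Since the errors are summable, the two inequalities of Lemma 2 can be combined into a potential that stays bounded.

**Lemma 4.** *In a stalled run, $\sup_t\max_iN_i^{\langle t\rangle}<\infty$, and $\Theta^{\langle t\rangle}$ converges to a fixed point in $\Omega$ at which two means coincide.*

Appendix B proves these lemmas and then shows that almost no run converges to such a point.

## A Proof of Theorem 1

We construct a six-component local maximum with an atom at which $D$ is strictly concave. Any number of surplus components can then be trapped at that atom.

**The mixture.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega_1,\dots,\omega_5$ be the fifth roots of unity. For $\sigma\in(0,1)$ put
$$G_\pm=\tfrac15\sum_l\delta_{\pm\sigma\omega_l},\qquad G_0=\tfrac16\delta_0+\tfrac56G_+,\qquad G^*=(1-\epsilon)G_0+\epsilon G_-.$$
Write $p_\pm$ and $p_0$ for the densities corresponding to $G_\pm$ and $G_0$.

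Gaussian densities with distinct means, together with their first derivatives, are linearly independent. So at $\epsilon=0$ the Fisher information is positive definite, and $G_0$ is a nondegenerate maximum of the six-component likelihood. For small $\epsilon$, the implicit function theorem gives a nondegenerate local maximum $G_\epsilon$, depending smoothly on $\epsilon$. By local uniqueness, $G_\epsilon$ has the symmetries of the pentagon. In particular, it has an atom at $0$.

Let $h=\partial_\epsilon(p^*-p_{G_\epsilon})|_{\epsilon=0}/p_0$. Since $D_G-1=\phi*\big((p^*-p_G)/p_G\big)$, we have
$$D_{G_\epsilon}=1+\epsilon\,\phi*h+O(\epsilon^2)$$
in $C^2$ on bounded sets. As $G_\epsilon$ is stationary, $\phi*h$ and its gradient vanish at the atoms of $G_0$. Hence $h$ is orthogonal in $L^2(p_0)$ to
$$\mathcal T=\operatorname{span}\{\phi/p_0,\ p_+/p_0,\ \partial_\sigma p_+/p_0\}.$$
By symmetry, $h\in h_0+\mathcal T$, where $h_0=(p_--p_+)/p_0$. Thus $h$ equals $h_0$ minus its projection onto $\mathcal T$.

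**The sign of the Hessian.** Taylor expansion in $\sigma$ gives
$$p_\pm/\phi=1+\sigma^2P_2+\sigma^4P_4\pm\frac{\sigma^5}{1920}\operatorname{Re}(y^5)+O\big(\sigma^6e^{C\|y\|}\big),$$
where $P_2$ and $P_4$ are radial polynomials of degrees exactly $2$ and $4$. The expansion may be differentiated in $\sigma$. As $\sigma\to0$, the basis
$$\frac\phi{p_0},\qquad\frac{p_+-\phi}{\sigma^2p_0},\qquad\frac{\sigma\partial_\sigma p_+-2(p_+-\phi)}{2\sigma^4p_0}$$
of $\mathcal T$ tends to $1,P_2,P_4$, and $\sigma^{-5}h_0$ tends to $-\operatorname{Re}(y^5)/960$. All these functions are dominated by $Ce^{C\|y\|}$, because $p_0\ge\phi/6$.

The polynomial $\operatorname{Re}(y^5)$ is orthogonal in $L^2(\phi)$ to radial functions, so the projection coefficients of $\sigma^{-5}h_0$ tend to zero. It is also harmonic, so convolution with $\phi$ fixes it. Therefore $f_\sigma=\sigma^{-5}\phi*h$ tends to $-\operatorname{Re}(\theta^5)/960$, locally uniformly with all derivatives.

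By symmetry and $f_\sigma(0)=0$, the Taylor polynomial of $f_\sigma$ of degree five is
$$A_2\|\theta\|^2+A_4\|\theta\|^4+A_5\operatorname{Re}(\theta^5),\qquad A_5\to-1/960.$$
On the real axis, $f_\sigma$ has a double zero at $\sigma$. Hence
$$0=4f_\sigma(\sigma)-\sigma\,\partial_1f_\sigma(\sigma)=2A_2\sigma^2-A_5\sigma^5+O(\sigma^6).$$
So $A_2<0$ for small $\sigma$. Fix such a $\sigma$, and then a small $\epsilon>0$. The measure $G^\circ=G_\epsilon$ satisfies $\nabla^2D_{G^\circ}(0)\prec0$.

**The trap.** Let $T_G(\theta)=\theta+\nabla\log D_G(\theta)$. The Jacobian of $T_{G^\circ}$ at its fixed point $0$ is a covariance matrix, and it equals $I_2+\nabla^2D_{G^\circ}(0)\prec I_2$. So $T_{G^\circ}$ maps every sufficiently small closed ball $B_r$ about $0$ into its interior.

Let $\mathcal B$ be the compact set of parameter vectors, with zero weights allowed, such that:

- the first five weights and means are within $r$ of those of the five outer atoms of $G^\circ$;
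- all other means lie in $B_r$.

For such a vector, form $\hat G$ by merging the central components at their barycenter. If $r$ is small, then $D_{\hat G}$ is strictly concave on $B_r$, and $L(\hat G)<L(G^\circ)$ unless $\hat G=G^\circ$. By (2) and Jensen's inequality,
$$L(G)\le L(\hat G)\le L(G^\circ)<L(G^*),$$
and $L(G)=L(G^\circ)$ only if $G=G^\circ$. Splitting the central atom of $G^\circ$ into $K-5$ equal parts therefore gives a non-global local maximum $\Theta^\circ\in\Omega$.

Now consider $\mathcal B_\eta=\mathcal B\cap\Omega\cap\{L>L(G^\circ)-\eta\}$. By compactness of $\mathcal B$, the mixing measures in $\mathcal B_\eta$ approach $G^\circ$ uniformly as $\eta\to0$. For small $\eta$, it follows that $T_G(B_r)\subset B_r$ and that the updated outer components satisfy the constraints defining $\mathcal B$. Since EM does not decrease $L$, the set $\mathcal B_\eta$ is invariant. It contains a neighborhood of $\Theta^\circ$, and every run in it stalls. ∎

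## B Proof of Theorem 2

### B.1 Preliminaries

The letter $C$ denotes a constant that may change from line to line.

Jensen's inequality with weights $r_i(y)$ gives the usual ascent bound
$$L(G')-L(G)\ge\sum_iw_i'\log\frac{w_i'}{w_i}+\frac12\sum_iw_i'\|\theta_i'-\theta_i\|^2\ge g^2.\tag{4}$$
It also gives $\sum_iw_i'\exp(\|\theta_i'\|^2/4)\le C_0:=\mathbb E\exp(\|Y\|^2/4)$. So for $t\ge1$ the iterates lie in the weakly compact set
$$\mathcal G=\Big\{G:\ G\text{ is a probability measure with at most }K\text{ atoms},\ \int\exp(\|\theta\|^2/4)\,dG\le C_0\Big\}.$$

Every $G\in\mathcal G$ has an atom of mass at least $1/K$, and this atom lies in a fixed ball. Hence, uniformly on $\mathcal G$,
$$1/Q(y)+p^*(y)/p_G(y)\le e^{C(1+\|y\|)}.\tag{5}$$
It follows that $D_G$, each of its derivatives, and $\|\nabla D_G\|^2/D_G$ are bounded by $e^{C(1+\|\theta\|)}$; the last bound uses Cauchy–Schwarz. By dominated convergence, $L$ is continuous on $\mathcal G$, and $D_G$ depends continuously on $G$, locally uniformly with all derivatives. By uniform integrability,
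$$g^2=\int\Big[\big(\sqrt{D_G}-1\big)^2+\frac{\|\nabla D_G\|^2}{2D_G}\Big]dG$$
is also continuous on $\mathcal G$.

By (4), $L(G^{\langle t\rangle})$ increases to a limit $L_\infty\le L(G^*)$, and $g_t\to0$. Thus every limit point of $G^{\langle t\rangle}$ is stationary and has likelihood $L_\infty$. Since $L(G^*)-L(G)=\mathrm{KL}(p^*\|p_G)$ vanishes only at $G=G^*$, success is equivalent to $G^{\langle t\rangle}\to G^*$.

Finally, write $y=(u,v)$ and $\zeta(y)=\sum_ir_i(y)z_i$. Then $\nabla_vr_i=r_i(z_i-\zeta)$. Gaussian integration by parts in $V$ gives
$$w_i'(z_i-z_i')=\mathbb E[r_i\zeta].\tag{6}$$

### B.2 Proof of Lemma 1

List the atoms of $G$ without repetition. Take the inner product of (6) with $z_i$ and sum over $i$. Stationarity gives $\mathbb E\|\zeta\|^2=0$, so $\sum_iw_iz_i\phi(y-\theta_i)\equiv0$. By linear independence, all $z_i$ vanish. The transverse coordinates now integrate out of $D_G$, and we may take $d=1$.

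The rest is the argument of [3, Proposition 3.1]. It uses two classical facts [8].

- A nonzero sum $\sum_i\lambda_i\exp(b_iu)$ with $b_1<b_2<\cdots$ has at most as many real zeros as $(\lambda_i)$ has sign changes.
- If $f\not\equiv0$ is continuous, grows at most exponentially and has $S$ sign changes, then $\phi*f$ has at most $S$ real zeros, counted with multiplicity.

Let $S$ be the number of sign changes in the ordered masses of $G^*-G$. By these facts, $D_G-1=\phi*((p^*-p_G)/p_G)$ has at most $S$ zeros. By stationarity it has at least $2m$.

The measure $G^*-G$ has at most $m$ negative masses, so $S\le2m$. Hence $S=2m$, and every atom of $G$ carries a negative mass lying between two positive ones. This forces $m<k$ and $-c<a_1\le a_m<c$. Moreover, the $a_l$ are the only zeros of $D_G-1$, and each is exactly double. Since $a_m<c$, we have $D_G(x)\to\infty$ as $x\to\infty$, which fixes the sign. ∎

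In particular, no run stalls when $k=1$.

### B.3 Proof of Lemma 2

The function $1/Q$ is log-concave. Convolution with $\phi$ preserves log-concavity [12], so $H$ is convex. The function
$$F(\lambda)=\tfrac12\|\lambda\|^2-H(\lambda)=\log\int\frac{\exp(\lambda\cdot y)\phi(y)}{Q(y)}\,dy$$
is convex as well. Hence the Hessians of both functions lie between $0$ and $I_d$.

Drop the index $i$. Splitting the expectations in (3) over the true components gives
$$w'=\sum_j\exp\big(F(\theta+c_je)-N-N_j^*\big)=w\sum_jw_j^*\exp\big(c_jx-H(\theta+c_je)\big).\tag{7}$$
Let $\alpha_j$ be the fraction of this sum contributed by term $j$. Then
$$\theta'=\sum_j\alpha_j\mu_j,\qquad\text{where }\mu_j=\nabla F(\theta+c_je).$$

**(a)** The following step is a first-moment form of the transportation inequality [14]. A change of variables and Jensen's inequality show that, for every $\lambda$,
$$F(\lambda)-s\lambda\cdot e=-\frac{s^2}2+\log\mathbb E\frac{\exp((\lambda-se)\cdot Z)}{Q(se+Z)}\ge-\frac{s^2}2-\mathbb E\log Q(se+Z).$$
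A function with $1$-Lipschitz gradient exceeds its infimum by at least half its squared gradient norm. Applying this at $\lambda=\theta+c_je$ and using (7), we get, for each $j$,
$$\log w'\ge s(x+c_j)-\frac{s^2}2-\mathbb E\log Q(se+Z)+\frac12\|\mu_j-se\|^2-N-C_1.$$
Average over $j$ with weights $\alpha_j$, and use $\sum_j\alpha_j\|\mu_j-se\|^2\ge\|\theta'-se\|^2$. This gives the stated inequality with $\bar c=\sum_j\alpha_jc_j$.

The function $a\mapsto\partial_xF(\theta+ae)$ is $1$-Lipschitz, and $x'$ is an average of its values on $[-c,c]$. So it is at least $x'-2c$ on that interval. Hence
$$\alpha_j/\alpha_k\le\exp\big(C_1-(c-c_j)(x'-2c)\big).$$
Thus $\bar c\to c$ as $x'\to\infty$, uniformly in $\Theta$. The other sign is symmetric.

**(b)** Put
$$h(a)=H(\theta+ae)-H((x+a)e)+\epsilon\|z\|,\qquad h_j=h(c_j),\qquad n_j=\nabla H(\theta+c_je)-\nabla H((x+c_j)e),$$
and
$$b_j=H(\theta+c_je)-H((x+c_j)e)-z\cdot\nabla_zH((x+c_j)e).$$
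Then $b_j\le h_j\le b_j+2\epsilon\|z\|$.

A convex function $f$ with $1$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$f(b)\ge f(a)+\nabla f(a)\cdot(b-a)+\tfrac12\|\nabla f(b)-\nabla f(a)\|^2.$$
Using this for $H$ in both directions gives
$$\tfrac12\|n_j\|^2\le b_j\le n_j\cdot(0,z)-\tfrac12\|n_j\|^2.\tag{8}$$

In particular, $h_j\ge0$ and $|\partial_ah(c_j)|\le\sqrt{2h_j}$. Since $|\partial_a^2h|\le1$, for all $j$ and $l$ we have
$$h_l\le h_j+2c\sqrt{2h_j}+2c^2\le2h_j+4c^2.$$
If $\min_jh_j\ge1$, then $\max_jh_j\le A\min_jh_j$. Otherwise all $h_j\le2+4c^2$, and $\exp(h_j)\le1+Ah_j$. In both cases, (7) gives
$$\log\frac{D(xe)}{D(\theta)}\le\log\sum_j\alpha_j\exp(h_j)\le A\sum_j\alpha_jh_j.\tag{9}$$

Let $\perp$ denote the last $d-1$ coordinates. By (8), $\|z-n_j^\perp\|^2\le\|z\|^2-2b_j$. Also, $\mu_j^\perp$ is within $\epsilon$ of $z-n_j^\perp$. Hence
$$\|z'\|^2\le\sum_j\alpha_j\|\mu_j^\perp\|^2\le\|z\|^2-2\sum_j\alpha_jh_j+6\epsilon\|z\|+\epsilon^2.$$
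Combining this with (9) proves (b). ∎

Taking $s=0$ in (a) and using $\mathbb E\log Q(Z)\le\log\mathbb EQ(Z)=0$, we obtain
$$N_i'\le N_i+C_1+\mathbb E\log Q(Z)\le N_i+C_1.\tag{10}$$
If $k=1$, then $C_1=0$ and $\mathbb E\log Q(Z)=-\mathrm{KL}(p^*\|p_G)$. Summing (10) over time proves Remark 2, because the divergence is nonincreasing.

### B.4 Proof of Lemma 3

For bounded nonnegative quantities, write $a\preceq b$ if for every $\eta\in(0,1)$ there is a constant $C_\eta$ with $a\le C_\eta b^{1-\eta}$.

**Lemma 5** (proved in Appendix E)**.** *Let $G_0\in\mathcal G$ be stationary with $G_0\ne G^*$, and let $R>0$. There is $\tau\in(0,1)$ such that, uniformly on a neighborhood of $G_0$ in $\mathcal G$,*
$$|L(G)-L(G_0)|\le Cg^{1+\tau}\qquad\text{and}\qquad\epsilon_R(G)\preceq g.$$

Cover the compact set of limit points of a stalled run by finitely many such neighborhoods, and take the smallest $\tau$. Put $\ell_t=L_\infty-L(G^{\langle t\rangle})$. For large $t$, we have $\ell_t\le Cg_t^{1+\tau}$ and $\ell_t-\ell_{t+1}\ge g_t^2$.

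Choose $\eta\in(0,\tau)$ and set $\vartheta=(1+\eta)/(1+\tau)<1$. Whenever $g_t>0$,
$$g_t^{1-\eta}=\frac{g_t^2}{g_t^{1+\eta}}\le C\,\frac{\ell_t-\ell_{t+1}}{\ell_t^\vartheta}\le C\int_{\ell_{t+1}}^{\ell_t}s^{-\vartheta}\,ds.$$
So $\sum_tg_t^{1-\eta}<\infty$, which proves both summability claims.

If $f$ is $1$-Lipschitz and $|f|\le1$, then
$$\Big|\int f\,d(G'-G)\Big|\le\sum_i|w_i'-w_i|+\sum_iw_i'\|\theta_i'-\theta_i\|\le4g.$$
Hence $G^{\langle t\rangle}$ converges. ∎

### B.5 Proof of Lemma 4

By Lemma 1, we can fix $\delta>0$ such that the atoms of $G_\infty$ satisfy $|a_l|<c-3\delta$. Take $R_0$ from Lemma 2(a), and set
$$B=4K/\delta,\qquad\Lambda=A(R_0+B+2c)+1,\qquad\epsilon_t=\epsilon_{3\Lambda}(G^{\langle t\rangle}).$$
For $t\ge1$ define
$$P_i=1+\log\frac{C_0}{w_i}+\frac A2\|z_i\|^2,\qquad S_i=\frac{\Lambda N_i}{|x_i|+B},\qquad\Psi_i=\min(P_i,S_i).$$
On $\mathcal G$ we have $\|\theta_i\|^2\le4\log(C_0/w_i)$, and therefore
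$$N_i/3\le P_i\le AN_i+1+\log C_0.\tag{11}$$
Together with $|x_i|\le\sqrt{2N_i}$, this shows that $\Psi_i$ is bounded if and only if $N_i$ is bounded.

**Claim.** *For every $M\ge0$ there is $M_1\ge M$ such that the following holds for all large $t$. Suppose that $\Psi_i\ge M_1$, and that every $j$ satisfies either $\Psi_j\le M$ or $\Psi_j\ge\Psi_i$. Then $\Psi_i'\le(1+C\epsilon_t)\Psi_i$.*

*Case 1: $P_i\le S_i$.* Then $|x_i|\le3\Lambda$ by (11). For large $t$ we have $\epsilon_t\le1$, and Lemma 2(b) gives
$$P_i'-P_i\le-\log D(x_ie)+A(3\epsilon_t\|z_i\|+\epsilon_t^2)\le C\epsilon_tP_i.$$

*Case 2: $S_i<P_i$.* By reflection, assume that $x_i\ge0$. Put $s=S_i/\Lambda$, so that $N_i-sx_i=sB$.

Components with $\Psi_j\le M$ have bounded means and weights bounded away from zero. Since $G^{\langle t\rangle}\to G_\infty$, they satisfy $|x_j|\le c-3\delta$ for large $t$. Hence
$$\log Q(se+Z)\le\log K+s(c-3\delta)+C\|Z\|+\sum_{j:\Psi_j\ge\Psi_i}\big(\theta_j\cdot Z-(N_j-sx_j)\big)_+.$$
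Every $j$ in the sum has $S_j\ge S_i$, so $N_j-sx_j\ge sB$. If $\|\theta_j\|\ge4s$, then also $N_j-sx_j\ge\|\theta_j\|^2/4$.

Since $(a-b)_+\le a^2/(4b)$ for $b>0$, each term of the sum has expectation at most $4s/B+1$. If $M_1$, and hence $s$, is large enough, it follows that
$$C_1+\mathbb E\log Q(se+Z)\le s(c-2\delta)+C\le s(c-\delta).$$
Lemma 2(a) now gives
$$N_i'\le s\,(x_i'+B+c-\delta-\bar c_i).$$

If $x_i'\ge R_0$, then $\bar c_i\ge c-\delta$, so $S_i'\le\Lambda s=S_i$. Otherwise $N_i'\le s(R_0+B+2c)$, and (11) gives
$$P_i'\le(\Lambda-1)s+1+\log C_0\le S_i$$
for large $s$. This proves the claim.

At each time, sort the potentials as $\Psi_{(1)}\le\dots\le\Psi_{(K)}$. We show by induction on $l$ that $\Psi_{(l)}$ is bounded in time. Suppose that $\Psi_{(l-1)}\le M$ for all $t\ge1$; for $l=1$ take $M=0$.

By (10), there is $M_2$ such that $\Psi_j\le M_1$ implies $\Psi_j'\le M_2$. Apply this fact and the claim to the $l$ components with the smallest potentials. For large $t$ we get
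$$\Psi_{(l)}'\le\max\{M_2,\ (1+C\epsilon_t)\Psi_{(l)}\}.$$
Since $\sum_t\epsilon_t<\infty$, the induction is complete.

Thus all $N_i$ are bounded, and the weights stay away from zero. Consequently $\|\Theta^{\langle t+1\rangle}-\Theta^{\langle t\rangle}\|\le Cg_t$. By Lemma 3, the parameters converge to a fixed point in $\Omega$. Its mixing measure has $m<k\le K$ atoms, so two of its means coincide. ∎

### B.6 Almost every initialization succeeds

We may assume that $K\ge k\ge2$. The map $\Phi$ takes values in the manifold
$$\mathcal M=\Big\{\Theta\in\Omega:\sum_iw_i\theta_i=\mathbb EY\Big\},$$
on which $(w_i,w_i\theta_i)_{i<K}$ are global coordinates.

**The map $\Phi$ is nonsingular.** Put $\nu_i=N_K-N_i$, $\lambda_i=\theta_i-\theta_K$ and $\Pi(\Theta)=(\nu_i,\lambda_i)_{i<K}$. In the coordinates above,
$$\Phi=\nabla\Gamma\circ\Pi,\qquad\text{where }\Gamma(\nu,\lambda)=\mathbb E\log\Big(1+\sum_{i<K}\exp(\nu_i+\lambda_i\cdot Y)\Big).$$
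The Hessian of $\Gamma$ in a direction $(\dot\nu,\dot\lambda)$ is the expected variance of $\dot\nu_i+\dot\lambda_i\cdot Y$ when $i$ is drawn from $(r_i(Y))_{i\le K}$, with $\dot\nu_K=0$ and $\dot\lambda_K=0$. It is therefore positive definite.

The restriction of $\Pi$ to $\mathcal M$ is a diffeomorphism. Indeed, given $(\nu,\lambda)$, we must have
$$w_i\propto\exp\big(\nu_i+\|\lambda_i\|^2/2+\lambda_i\cdot\theta_K\big),\qquad\theta_K+\sum_iw_i\lambda_i=\mathbb EY.$$
The left side of the last equation is the gradient of a strongly convex function of $\theta_K$. So there is a unique solution, and it is smooth in $(\nu,\lambda)$.

Consequently, $\Phi:\Omega\to\mathcal M$ is a submersion, and $\Phi|_{\mathcal M}$ is a local diffeomorphism.

**Limits of stalled runs are unstable.** At a limit given by Lemma 4, suppose that $\theta_i=\theta_j=ae$ with $i\ne j$. Consider the direction
$$\dot\theta_i=e/w_i,\qquad\dot\theta_j=-e/w_j,\tag{12}$$
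with all other parameters fixed. It is tangent to $\mathcal M$, and it leaves $p_G$ and $D_G$ unchanged to first order. By (3) and Lemma 1, it is an eigenvector of the Jacobian of $\Phi$, with eigenvalue $1+\partial_x^2D(ae)>1$.

**Conclusion.** We use the center-stable manifold theorem [13, Theorem III.7] in the following form. Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then that point has a neighborhood such that all forward orbits remaining in it lie in a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover the unstable fixed points of $\Phi|_{\mathcal M}$. By Lemma 4, every stalled run therefore enters one fixed null subset of $\mathcal M$. Preimages of null sets under submersions are null. Hence the initializations that stall form a null set, both in $\mathcal M$ and in $\Omega$.

For part (a), fix the weights and use $(\lambda,\theta_K)$ as coordinates for the means. We have $\nabla_{\theta_K}\nu_i=-\lambda_i$. So $\Phi$, as a function of the means alone, is a submersion wherever $\lambda_1,\dots,\lambda_{K-1}$ are linearly independent. If $K\le d+1$, this holds almost everywhere, and (a) follows. ∎

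### B.7 Two components

We adapt the angle argument of [17, 18]. Let $K=k=2$ and $\lambda=\theta_1-\theta_2$. Gaussian integration by parts gives
$$w_1'w_2'\lambda'=\operatorname{Cov}(r_1(Y),Y)=\mathbb E[r_1r_2]\,\lambda+2c\,w_1^*w_2^*\,\mathbb E\big[r_1(ce+Z)-r_1(-ce+Z)\big]\,e.$$
Since $r_1(y)$ is a strictly increasing function of $\lambda\cdot y$, the last expectation has the sign of $\lambda\cdot e$.

If $\lambda\cdot e=0$ initially, then it remains zero, and the run cannot converge to $G^*$.

Otherwise $\lambda\cdot e$ never vanishes, and $\|\lambda^\perp\|/|\lambda\cdot e|$ is nonincreasing. Suppose that the run stalls. By Lemma 4, both means tend to one point $ae$. By (3) and Lemma 1,
$$\lambda'=\big(I_d+\partial_x^2D_{G_\infty}(ae)\,ee^\top+o(1)\big)\lambda.$$
Thus $|\lambda\cdot e|$ eventually increases, which contradicts $\lambda\to0$. This proves (b). ∎

For $d=1$ and any $K\ge k$, the map $x\mapsto x+\partial_x\log D(x)$ is strictly increasing, so distinct means remain distinct. The same contradiction then recovers [3, Theorem 3.6].

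### B.8 Geometric convergence

Let $K=k$. The Jacobian of $\Phi$ at $\Theta^*$ is $\mathrm{Id}-\mathcal I_c^{-1}\mathcal I$, where $\mathcal I$ and $\mathcal I_c$ are the Fisher informations of the observed and the complete data [6]. The difference $\mathcal I_c-\mathcal I$ is positive semidefinite. The matrix $\mathcal I$ is positive definite, by the linear independence noted in Appendix A.

The Jacobian is therefore self-adjoint for the inner product defined by $\mathcal I_c$, with eigenvalues in $[0,1)$. So $\Phi$ is a contraction on a ball about $\Theta^*$ in the corresponding norm. A successful run enters this ball after relabeling, which proves (c). ∎

## C Proof of Theorem 3

At a local maximum, the first-order conditions and $\int D\,dG=1$ show that $G$ is stationary. Suppose that $G\ne G^*$, and apply Lemma 1.

If all weights are positive, then two means equal the same point $ae$, because $m<K$. The second derivative of $L$ along (12) is $(1/w_i+1/w_j)\,\partial_x^2D(ae)>0$.

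If some weight is zero, move its mean by an arbitrarily small amount to a point where $D>1$. This leaves $L$ unchanged. Transferring a small mass to that point then increases $L$.

Both cases contradict local maximality. ∎

## D Proof of Theorem 4

We follow the perturbation approach of [2, 17]. Let $\Phi_n$ be the Sample-based EM map. On compact subsets of $\Omega$, the functions $r_i(y)$ and $r_i(y)y$, and their first derivatives in $\Theta$, are bounded by $C(1+\|y\|^2)$. By the uniform law of large numbers, $\Phi_n\to\Phi$ in $C^1$ on compact sets, almost surely. By the central limit theorem, $\Phi_n(\Theta^*)-\Theta^*=O_P(n^{-1/2})$.

Take a small closed ball about $\Theta^*$ in the norm of Appendix B.8. With probability tending to one, $\Phi_n$ maps this ball into itself and contracts it by a fixed factor $\varrho_1<1$.

The population run reaches the interior of the ball at some fixed time. With probability tending to one, so does the sample run. It then converges to the fixed point $\hat\Theta_n$ of $\Phi_n$ in the ball, and
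$$\|\hat\Theta_n-\Theta^*\|\le\frac{\|\Phi_n(\Theta^*)-\Theta^*\|}{1-\varrho_1}.\qquad∎$$

## E Proof of the auxiliary lemma

We prove Lemma 5 by comparing $G$ first with its projection onto the line, and then with a measure that has as many atoms as $G_0$.

Let $a_1e,\dots,a_me$ be the atoms of $G_0$. The measure $G$ ranges over a neighborhood of $G_0$, which we shrink finitely many times. The relation $\preceq$ is transitive and respects sums, products and positive powers. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $Y$.

**Notation.** Let $\bar G=\sum_iw_i\delta_{x_ie}$, and define
$$\bar p(u)=\sum_iw_i\phi(u-x_i),\qquad\bar D(x)=D_{\bar G}(xe),\qquad\bar r_i(u)=\frac{w_i\phi(u-x_i)}{\bar p(u)},\qquad\tilde r_i(u)=\mathbb E\,r_i(u,V),$$
$$q=\frac{p_G}{p_{\bar G}}=\sum_i\bar r_i(u)\exp\big(z_i\cdot v-\|z_i\|^2/2\big),\qquad\chi=\frac{(q-1)^2}q,\qquad\beta(u)=\sum_i\bar r_i(u)z_i.$$
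We have $\mathbb E[q\mid U]=1$, $\mathbb E[Vq\mid U]=\beta$ and $1/q=2-q+\chi$. Therefore
$$\mathbb E[1/q\mid U]=1+\mathbb E[\chi\mid U],\qquad\mathbb E[V/q\mid U]=-\beta+\mathbb E[V\chi\mid U].\tag{13}$$

Put
$$X=\mathbb E\chi,\qquad\mathcal E=\sum_i\mathbb E|\tilde r_i-\bar r_i|,\qquad\rho=g+\|\beta\|_2+X.$$
By (13) and $\sum_iw_iD(\theta_i)=1$,
$$X=\sum_iw_i\big(D(x_ie)-D(\theta_i)\big).\tag{14}$$
Also, $\|\beta\|_2^2\le\sum_iw_i\bar D(x_i)\|z_i\|^2$. By the continuity properties in Appendix B.1, it follows that $\rho\to0$ as $G\to G_0$.

Let $W_i=w_i+r_i+\bar r_i+\tilde r_i$. By (5) and $\chi\le q+1/q$, both $\mathbb E[W_ie^{C(\|Y\|+\|\theta_i\|)}]$ and $\mathbb E[\chi e^{C\|Y\|}]$ are bounded on $\mathcal G$, for every $C$. Hölder's inequality then gives
$$\mathbb E\big[fe^{C(\|Y\|+\|\theta_i\|)}\big]\preceq\mathbb Ef\quad\text{if }0\le f\le W_i,\qquad\qquad\mathbb E\big[\chi e^{C\|Y\|}\big]\preceq X.\tag{15}$$

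**Step 1: transverse moments.** Let $J_1=\mathbb E\|\zeta\|^2$ and $J_2=\sum_iw_i'\|z_i\|^2$. Both are bounded. By (6),
$$J_1=\sum_iw_i'z_i\cdot(z_i-z_i')\le g\sqrt{2J_2}.$$
Integration by parts gives $\mathbb E[\zeta\cdot V]=J_2-J_1$. Hence $J_2\le J_1+\sqrt{dJ_1}\le C\sqrt{J_1}$. Combining the two bounds,
$$J_1\le Cg^{4/3},\qquad J_2\le Cg^{2/3}.\tag{16}$$

**Step 2: components that move little.** Call $i$ *calm* if
$$\tfrac12\le D(\theta_i)\le2\qquad\text{and}\qquad(1+\|\theta_i\|)\|\theta_i'-\theta_i\|\le1.$$
If $i$ is not calm, the definition of $g$ gives $w_i\le Cg^2(1+\|\theta_i\|)^2$. By (15), for every $C$,
$$w_ie^{C\|\theta_i\|}\preceq g^2\qquad(i\text{ not calm}).\tag{17}$$

We next show that calm components have bounded $x_i$. Choose $\delta>0$ with all $|a_l|\le c-2\delta$, and let $s=(C_1+6)/\delta$. Near $G_0$,
$$\mathbb E\log Q(se+Z)\le\log\sum_iw_i\exp(sx_i)\le s(c-2\delta)+1.$$
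Suppose that $i$ is calm and $x_i\ge\max(s,R_0+1)$. Then $x_i'\ge R_0$ and $s|x_i'-x_i|\le1$, so Lemma 2(a) gives $N_i'-N_i\le-4$. But calmness implies $|N_i'-N_i|\le\log2+3/2<4$, a contradiction. The negative side is symmetric.

Since $\epsilon_R$ increases with $R$, we may enlarge $R$ so that $R\ge c$ and all calm components have $|x_i|\le R$.

**Step 3: the projection error.** Let $\epsilon=\sup_{|x|\le R+c}\|\nabla_zH(xe)\|$. We have
$$\nabla_zH(xe)=-\frac{\mathbb E[Z^\perp/Q(xe+Z)]}{\mathbb E[1/Q(xe+Z)]}.$$
The denominator is at least $1/\mathbb EQ(xe+Z)\ge1/C$. In the numerator, substitute $Q(u,v)=q(u,v)\bar p(u)/\phi(u)$. Then (5), (13) and (15) give
$$\epsilon\le C\,\mathbb E\big[e^{C|U|}(\|\beta\|+\|V\|\chi)\big]\preceq\rho.\tag{18}$$

For calm $i$, we have $D(x_ie)\le C$ and $w_i\le2w_i'$. Lemma 2(b) and the inequality $a-b\le a\log(a/b)$ give
$$D(x_ie)-D(\theta_i)\le C\big(\|z_i\|\|z_i-z_i'\|+\epsilon\|z_i\|+\epsilon^2\big).$$
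Insert this in (14), and use (17) for the other components. By Cauchy–Schwarz and (16),
$$X\preceq g^2+(g+\epsilon)\sqrt{J_2}+\epsilon^2\preceq\rho^{4/3}.\tag{19}$$

Next, $\tilde r_i(u)=\bar r_i(u)\exp f_u(z_i)$, where $f_u(z)=\log\mathbb E[1/q(u,z+V)]$. This function is concave by [12]. Let $\kappa(u)=\mathbb E[(1+\|V\|)\chi\mid U=u]$. By (13),
$$f_u(z_i)\le f_u(0)+z_i\cdot\nabla f_u(0)\le(1+\|z_i\|)\kappa+\|z_i\|\|\beta\|.$$
Since $1-\exp(-f)\le\min(1,f)$, we get
$$(\tilde r_i-\bar r_i)_+\le\tilde r_i\big[(1+\|z_i\|)\min(1,\kappa)+\|z_i\|\|\beta\|\big].$$
The differences $\tilde r_i-\bar r_i$ sum to zero, so $\mathcal E=2\sum_i\mathbb E(\tilde r_i-\bar r_i)_+$. By (15) and Cauchy–Schwarz,
$$\mathcal E\preceq X+\|\beta\|_2\sqrt{J_2}\preceq\rho^{4/3}.\tag{20}$$

**Step 4: clustering along the line.** As $G\to G_0$, the function $\bar D$ converges in $C^2[-R,R]$ to the function described in Lemma 1. So $\bar D$ has a unique critical point $\hat a_l$ near each $a_l$, and its minimum on $[-R,R]$ is attained at one of these points. Moreover,
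$$\min_l|x-\hat a_l|\le C\big(|\bar D(x)-1|+|\partial_x\bar D(x)|\big)\qquad(|x|\le R).\tag{21}$$

Partition the components into clusters $\mathcal C_l$ according to the $\hat a_l$ nearest to $x_i$, and let $\Delta_i$ be the distance from $x_i$ to that point. Put
$$\hat w_l=\sum_{i\in\mathcal C_l}w_i,\qquad\hat G=\sum_l\hat w_l\delta_{\hat a_le}.$$
As $G\to G_0$, the parameters $(\hat w,\hat a)$ tend to those of $G_0$.

We have $w_iD(\theta_i)=\mathbb E\tilde r_i$ and $w_i\partial_xD(\theta_i)=\mathbb E[\tilde r_i\,(U-x_i)]$. The same identities hold for $\bar D(x_i)$ with $\bar r_i$ in place of $\tilde r_i$. Hence
$$|\bar D(x_i)-1|+|\partial_x\bar D(x_i)|\le\gamma_i+\xi_i/w_i,$$
where
$$\gamma_i=|D(\theta_i)-1|+\|\nabla D(\theta_i)\|,\qquad\xi_i=\mathbb E\big[(1+|U-x_i|)\,|\tilde r_i-\bar r_i|\big]\preceq\mathcal E.$$
For calm $i$, we have $w_i\gamma_i^2\le Cg^2$, and (21) gives $\Delta_i\le C\min(1,\gamma_i+\xi_i/w_i)$. The other components are covered by (17). With $\rho_1=g+\mathcal E$, we obtain
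$$\sum_iw_i\big(\Delta_i+|\bar D(x_i)-1|\big)\preceq\rho_1,\qquad\sum_iw_i\Delta_i^2\preceq g^2+\mathcal E.\tag{22}$$
By (15), both bounds remain true with an extra factor $e^{C\|\theta_i\|}$ in each term.

**Step 5: the bound on $\beta$.** Let $\psi_l(u)=\phi(u-\hat a_l)/\bar p(u)$, and take $i\in\mathcal C_l$. If $i$ is calm, then $\|\bar r_i-w_i\psi_l\|_2\le Cw_i\Delta_i$. Otherwise, this norm is at most $\sqrt{w_i\bar D(x_i)}+Cw_i$.

Let $M_l=\sum_{i\in\mathcal C_l}w_iz_i$, and let the subscript $[l]$ denote a sum over $\mathcal C_l$. By (17) and (22),
$$\Big\|\beta-\sum_lM_l\psi_l\Big\|_2\preceq\rho_1,\qquad\|\bar r_{[l]}-\hat w_l\psi_l\|_2\preceq\rho_1.\tag{23}$$

By (6), $\|\mathbb E[r_{[l]}\zeta]\|\le\sqrt2\,g$. Also, $\|\nabla_vr_{[l]}\|^2\le\sum_ir_i\|z_i\|^2$. The Gaussian Poincaré inequality, $\operatorname{Var}f(V)\le\mathbb E\|\nabla f(V)\|^2$, therefore gives $\|r_{[l]}-\tilde r_{[l]}\|_2^2\le J_2$. Using (16),
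$$\Big\|\mathbb E\Big[\tilde r_{[l]}\sum_i\tilde r_iz_i\Big]\Big\|=\|\mathbb E[\tilde r_{[l]}\zeta]\|\le\sqrt2\,g+\sqrt{J_1J_2}\le Cg.$$
By (15), replacing every $\tilde r$ by $\bar r$ on the left causes an error $\preceq\mathcal E$. Thus $\|\mathbb E[\bar r_{[l]}\beta]\|\preceq\rho_1$. With (23), this gives
$$\Big\|\hat w_l\sum_{j=1}^m\mathbb E[\psi_l\psi_j]\,M_j\Big\|\preceq\rho_1\qquad\text{for every }l.$$
The matrix $(\mathbb E[\psi_l\psi_j])$ converges to the Gram matrix of $m$ linearly independent functions, and the $\hat w_l$ stay away from zero. Hence $\|M_l\|\preceq\rho_1$, and (23) gives $\|\beta\|_2\preceq\rho_1$.

Together with (19) and (20), this yields $\rho\preceq g+\rho^{4/3}$. In particular, $\rho\le Cg^{7/8}+C\rho^{7/6}$. Since $\rho\to0$ as $G\to G_0$, we get $\rho\le Cg^{7/8}$ on a smaller neighborhood. Substituting this back,
$$\rho+\rho_1+\epsilon\preceq g,\qquad X+\mathcal E\preceq g^{4/3}.\tag{24}$$

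**Step 6: conclusion.** By (22) and (24),
$$\hat w_l|\bar D(\hat a_l)-1|\le\sum_{i\in\mathcal C_l}w_i\big(|\bar D(x_i)-1|+\Delta_ie^{C(1+|x_i|)}\big)\preceq g.$$
By (13), $D(xe)\ge\bar D(x)\ge\min_l\bar D(\hat a_l)$ for $|x|\le R$. Together with $\epsilon\preceq g$, this proves $\epsilon_R(G)\preceq g$.

It remains to bound the likelihood gap. Define $\hat p$ and $\hat D$ from $\hat G$ in the same way as $\bar p$ and $\bar D$ from $\bar G$. By (5), the values and first derivatives of $\hat D$ and $\bar D$ at $\hat a_l$ differ by at most
$$\int e^{C(1+|u|)}|\bar p-\hat p|\,du\le\sum_iw_i\Delta_ie^{C(1+|x_i|)}\preceq g.$$
Hence $|\hat D(\hat a_l)-1|+|\partial_x\hat D(\hat a_l)|\preceq g$. So the function $\mathcal L(w,a)=L(\sum_{l\le m}w_l\delta_{a_le})$, with $w$ restricted to the simplex, satisfies $\|\nabla\mathcal L(\hat w,\hat a)\|\preceq g$.

The function $\mathcal L$ is real-analytic near the parameters of $G_0$. To see this, note that the $a_l$ are distinct. For large $|u|$, one term of $\sum_lw_l\phi(u-a_l)$ therefore has more than twice the total modulus of the others, uniformly on a small complex neighborhood of these parameters. For bounded $u$, the sum stays close to a positive number. Its logarithm thus extends holomorphically to one complex neighborhood for all real $u$, with a bound $C(1+u^2)$. Integration against the law of $U$ preserves holomorphy.

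The Łojasiewicz gradient inequality (see [1]) states that an analytic function $f$ satisfies $|f-f(x_0)|\le C\|\nabla f\|^{1+\tau_0}$ near $x_0$, for some $\tau_0>0$. Hence
$$|L(\hat G)-L(G_0)|\preceq g^{1+\tau_0}.$$

Next, apply (2) in both directions and expand about the points $\hat a_l$. By (22) and (24),
$$|L(\bar G)-L(\hat G)|\le\sum_l\sum_{i\in\mathcal C_l}w_i\big(|\partial_x\hat D(\hat a_l)|\,\Delta_i+\Delta_i^2e^{C(1+|x_i|)}\big)\preceq g^{4/3}.$$

Finally,
$$0\le L(\bar G)-L(G)=\mathbb E\log(1/q)\le X\preceq g^{4/3}.$$
Adding the three bounds gives $|L(G)-L(G_0)|\le Cg^{1+\tau}$ for any $0<\tau<\min(\tau_0,1/3)$. ∎
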